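\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ten}[1]{{\boldsymbol{\mathcal #1}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\def\tT{\ten T}\def\tX{\ten X}\def\tE{\ten E}\def\tG{\ten G}\def\tS{\ten S}
\def\tW{\ten W}\def\tR{\ten R}\def\tD{\ten D}\def\tZ{\ten Z}
\def\Del{{\boldsymbol\Delta}}
\def\calP{{\mathcal P}}\def\calL{{\mathcal L}}\def\calA{{\mathcal A}}
\def\EE{{\mathbb E}}\def\PP{{\mathbb P}}\def\QQ{{\mathbb Q}}\def\RR{{\mathbb R}}
\def\MM{{\mathbb M}}\def\TT{{\mathbb T}}\def\Sp{{\mathbb S}}\def\BB{{\mathbb B}}\def\KK{{\mathbb K}}
\def\br{{\boldsymbol r}}\def\one{{\bf 1}}
\def\hosvd{\textsf{HOSVD}_{\br}}

\begin{document}

\title{Online Tensor Completion in Mean Square:\\ Instability, Sharp Sample Size Exponents and Logarithmic Regret}
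\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With high probability, online Riemannian gradient descent (oRGrad) completes a noisy low-rank tensor from a warm start, using a nearly linear number of entries and no trimming. We ask what the algorithm does on the exceptional event. Under Gaussian noise, for every order, Tucker rank, target and starting point, we show that its stability threshold is the step size $\eta=2/d^*$, where $d^*$ is the number of entries. Above this threshold the mean squared error grows like $(1-2\eta+\eta^2d^*)^t$, as it would without the rank constraint, and the average prediction error tends to infinity almost surely. The instability is already present at polynomial horizons. With the step size $T^{-1}\log T$, the worst-case sample size for convergence in mean square has the sharp exponent $4/3$ for matrices and $9/5$ for third-order tensors, although the exponent for convergence in probability is $1$. Our lower bound disproves the tensor completion cases of the expected regret theorems of Li, Cai, Chen and Xia. We then show that a cap on the step size gives expected regret $O(d\log T)$ at every horizon $T\geq d$, where $d$ is the side length.
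\end{abstract}

\section{Introduction}\label{sec:intro}
In online tensor completion, noisy entries of an unknown low-rank tensor $\tT^*\in\RR^{d_1\times\cdots\times d_m}$ arrive one at a time, and the estimate is updated after each of them. A gradient method can finish long before it has seen all $d^*=d_1\cdots d_m$ entries only if it takes large steps. Such steps are safe while the estimate is incoherent, meaning that its mass is spread evenly over its slices. Early algorithms enforced incoherence by trimming or by a penalty. It was later found that gradient methods often maintain it unaided, both for matrices \citep{ma2020} and for tensors \citep{wang2021}.

In the online setting, this was proved for matrices by \citet{jin2016} and \citet{zhang2022}. For Tucker tensors, \citet{li2023} introduced oRGrad, which follows the Riemannian gradient of the newest observation and retracts by a truncated higher order singular value decomposition (HOSVD). Let $d_j\asymp d$. Their analysis allows step sizes close to $1/d$ and shows that $\tilde O(d)$ entries suffice after a warm start, while the warm start itself costs $\tilde O(d^{m/2})$ entries. The algorithm has since been used for inference \citep{ma2024} and adapted to tensor trains \citep{cai2026}.

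The guarantees in \citet{jin2016}, \citet{zhang2022} and \citet{li2023} fail with probability $O(Td^{-10})$ over $T$ steps. The exceptional event matters for two reasons. An online algorithm may be left running indefinitely. Also, risk and regret are expectations, so they depend on the size of the error on that event. The expected regret bounds of \citet[Theorems 10 and 11]{li2023} are stated for both regression and completion, but their proofs are given only for regression. This suggests the following question.
\begin{quote}
\emph{Is untrimmed oRGrad stable, and how many entries does it need to converge in mean square?}
\end{quote}

Rare trajectories are known to govern the moments of some stochastic recursions. For linear least squares, see \citet{nascimento2000} and \citet{gurbuzbalaban2021}. The closest nonlinear precedents are the moment explosion of the Euler scheme with superlinear coefficients \citep{hutzenthaler2011} and the divergence of gradient steps on a quartic objective from a large initial point \citep{desa2015}. Both rely on superlinear growth of the update. An oRGrad update grows at most linearly with the iterate, so its stability depends on which directions the iterate can reach and keep.

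\paragraph*{Our contributions}
We answer the question for Gaussian noise.
\begin{enumerate}[label=(\alph*)]
\item The stability threshold is $\eta=2/d^*$ (Theorem~\ref{thm:threshold}). Above it, we find the exact growth rate of the mean squared error and prove that the average prediction error diverges almost surely. The theorem needs no assumption on the rank, the target or the starting point.

\item For $m=2,3$, we determine the sample size exponent for convergence in mean square under the step size $T^{-1}\log T$. It equals $m^2/(2m-1)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:exponent}). The lower bound holds for every $m$ and exceeds the cold-start exponent $m/2$. See Table~\ref{table}.

\item The completion cases of the two regret theorems cited above are false (Corollary~\ref{cor:regret}). The counterexample is a constant tensor, with the algorithm started at the truth.

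\item Capping the step size gives the claimed $O(d\log T)$ expected regret, with no trimming and no upper limit on the horizon (Theorem~\ref{thm:cap}).
\end{enumerate}
Our upper bounds rest on a short new proof of incoherence. It uses two facts: HOSVD never increases the norm of a slice, and to first order a Riemannian gradient step changes the norm only of slices through the observed entry.

\begin{table}[t]
\centering
\begin{tabular}{l c c c c}
\textbf{Method} & \textbf{Convergence} & $m=2$ & $m=3$ & $m\geq4$\\ \hline\hline
Spectral initialization \citep{li2023} & probability & $1$ & $3/2$ & $m/2$\\
oRGrad \citep{li2023} & probability & $1$ & $1$ & $1$\\ \hline
oRGrad, $\eta=T^{-1}\log T$ (this paper) & mean square & $4/3$ & $9/5$ & $\geq \frac{m^2}{2m-1}$\\
Capped oRGrad (this paper) & mean square & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Exponent of $d$ in the sample size, for bounded rank, incoherence, condition number and noise level. The last three rows assume a warm start. The exponents $4/3$ and $9/5$ are sharp.}
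\label{table}
\end{table}

\section{Methodology}\label{sec:method}

\subsection{Background and notations}
Throughout, $m\geq2$ and $\norm{\cdot}$ is the Frobenius norm. The matrix $\tT_{(j)}$ is the mode-$j$ matricization of $\tT$. The set $\MM_{\br}$ consists of the tensors with Tucker ranks at most $\br=(r_1,\dots,r_m)$, where $1\leq r_j\leq d_j$. For $\tS\neq0$, let $\sigma_{\min}(\tS)$ be the smallest positive singular value among its matricizations. The standard basis tensors are $\tE_\omega$, for $\omega\in[d_1]\times\cdots\times[d_m]$. The \emph{slice} $(j,i)$ is the set of indices $\omega$ with $\omega_j=i$. We write $\calL_{j,i}\tT=\tT\times_je_ie_i^\top$ for the restriction of $\tT$ to it.

Let $\tT\in\MM_{\r}$. Take an $r_j$-dimensional space $U_j$ containing the column space of $\tT_{(j)}$, and a space $V_j\subset\bigotimes_{k\neq j}U_k$ containing its row space. We call the orthogonal projector $\calP$ onto
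\begin{equation}\label{eq:tangent}
\TT=(U_1\otimes\cdots\otimes U_m)\oplus\bigoplus_{j=1}^m\big(U_j^\perp\otimes_jV_j\big)
\end{equation}
\emph{admissible} at $\tT$. Here $\otimes_j$ places its first factor in mode $j$. If $\tT$ has ranks exactly $\br$ and each $V_j$ is the row space, then $\TT$ is the usual tangent space \citep{koch2010}. The wider definition covers rank-deficient iterates, and it makes the set of pairs $(\tT,\calP)$ closed. Since $\TT\supset\RR^{d_j}\otimes_jV_j$, the space $\TT$ contains $\tT$ and every $\calL_{j,i}\tT$. It also contains the tangent space at $\tT$ of the manifold of tensors having the same ranks as $\tT$. We denote the projector onto that space by $\calP^\circ_{\tT}$.

\subsection{Online Riemannian gradient descent for tensor completion}
At time $t=0,1,\dots$ we observe
$$
\tX_t=\sqrt{d^*}\,\tE_{\omega_t},\qquad Y_t=\inp{\tX_t}{\tT^*}+\epsilon_t .
$$
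The indices $\omega_t$ are uniform, $\epsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. From a deterministic $\tT_0\in\MM_{\r}$, oRGrad predicts $\hat Y_t=\inp{\tX_t}{\tT_t}$ and sets
\begin{equation}\label{eq:alg}
\tG_t=\eta(\hat Y_t-Y_t)\calP_t\tX_t,\qquad \tT_{t+1}=\hosvd(\tT_t-\tG_t).
\end{equation}
Here $\hosvd(\tW)=\Pi_1\cdots\Pi_m\tW$, where $\Pi_j$ projects mode $j$ onto $r_j$ leading left singular vectors of $\tW_{(j)}$. When $\tT_t$ has ranks $\br$, $\calP_t$ is the tangent projector. Otherwise it may be any admissible projector determined by the past. Ties in the HOSVD may be broken by any measurable rule. We call any process of this form a \emph{run}.

Put $\Del_t=\tT_t-\tT^*$, and let $\EE_t$ denote expectation given the observations before time $t$. The realized and expected regrets are
$$
\hat R_T=\frac12\sum_{t<T}\inp{\tX_t}{\Del_t}^2,\qquad R_T=\EE\hat R_T=\frac12\sum_{t<T}\EE\norm{\Del_t}^2 .
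$$
The latter is the regret studied by \citet{li2023}. We will repeatedly use
$$
a=\eta d^*,\qquad \rho=1+\frac{a(a-2)}{d^*}=1-2\eta+\eta^2d^* .
$$

\section{Sharp Stability Threshold of oRGrad}\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
Let the dimensions, the ranks, $\tT^*$, $\tT_0\in\MM_{\r}$ and $\sigma>0$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $0<\eta<2/d^*$, then $\sup_t\EE\norm{\Del_t}^2<\infty$, and $\limsup_T\hat R_T/T<\infty$ almost surely.
\item If $\eta>2/d^*$, then there is a constant $C$ independent of $t$ such that
$$
C^{-1}\rho^t\leq\EE\norm{\Del_t}^2\leq C\rho^t\quad\text{for all large }t.
$$
Moreover, $\hat R_T/T\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

Unconstrained stochastic gradient descent satisfies $\EE_t\norm{\Del_{t+1}}^2=\rho\norm{\Del_t}^2+\eta^2d^*\sigma^2$. So in the long run the rank constraint improves neither the threshold nor the growth rate. The step sizes that make online completion useful are of order $1/d$ up to logarithms, far above $2/d^*$.

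The proof has two parts. From any bounded set, the iterate has a uniformly positive chance of approaching a large multiple of a single basis tensor. Near such a \emph{spike}, the tangent projection no longer damps the step, and each further observation of that entry multiplies it by about $1-a$. A change of measure shows that the trajectories which keep the spike carry a fixed share of the second moment.

\section{Sample Size for Convergence in Mean Square}\label{sec:sample}
Theorem~\ref{thm:threshold} fixes the dimensions and lets time grow. We now turn to horizons polynomial in the dimension. From here on, $d_1=\dots=d_m=d\geq2$ and $\gamma=\eta d$. Recall that a tensor of ranks $\br$ is $\mu$-incoherent if its column spaces satisfy $\norm{P_{U_j}e_i}^2\leq\mu r_j/d$ for all $i,j$.

\begin{assumption}\label{assump}
The target has ranks $\br$, and the nonzero singular values of its matricizations lie in $[1,\kappa_0]$. The noise satisfies $\sigma\leq\sigma_0$. Both $\tT^*$ and $\tT_0\in\MM_{\br}$ are $\mu$-incoherent, and $\norm{\Del_0}\leq c_0/2$, where $c_0=1/(4\sqrt m)$.
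\end{assumption}

Under this assumption, constants may depend on $m,\br,\mu,\kappa_0$ and $\sigma_0$ only. The simplest example is the \emph{flat instance}:
$$
\br=(1,\dots,1),\qquad \tT_0=\tT^*=(d^{-1/2}\one)^{\otimes m},\qquad\sigma=1 .
$$

\begin{theorem}\label{thm:lower}
There is a constant $C$ depending only on $m$ such that the following holds for the flat instance. If $C/d^*\leq\eta\leq1/d$ and $t\geq C(\gamma^{-1}+\log d)$, then
$$
\EE\norm{\Del_t}^2\geq\rho^{t/2}\exp\big(-C\gamma^{-m/(m-1)}\log^3d\big).
$$
\end{theorem}

The next theorem bounds the probability of losing incoherence and the error that this can cause.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assump} there are constants $c,C>0$ such that the following holds. Suppose that $\gamma\log d\leq1$ and $K:=\eta T\geq1$. Let $\Lambda\geq K$ satisfy
\begin{equation}\label{eq:Lambda}
\gamma K\Lambda^{m-1}\leq c,\qquad K^{2m+1}\Lambda^{(m+2)/2}\leq cd .
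\end{equation}
Then there is an event $\calA$ with $\PP(\calA^c)\leq Ce^{-c\Lambda/\gamma}$ on which, for all $t\leq T$, the iterate $\tT_t$ is $C\Lambda$-incoherent and $\norm{\Del_t}\leq c_0$. Moreover,
\begin{align*}
\EE\big[\norm{\Del_T}^2\one_{\calA}\big]&\leq(1-\eta)^T\norm{\Del_0}^2+C\eta d\sigma^2,\\
\EE\big[\norm{\Del_T}^2\one_{\calA^c}\big]&\leq C\exp\big(C\eta^2d^*T-c\Lambda/\gamma\big).
\end{align*}
\end{theorem}

\paragraph*{The critical exponent}
For statistical optimality, \citet{li2023} take a step size of order $T^{-1}\log d$. We use $T^{-1}\log T$, which has the same order at polynomial horizons. Define
$$
\beta_m=\frac{m^2}{2m-1},\qquad\bar\beta_m=\max\Big\{\beta_m,\ \frac{m(m+3)}{2m+4}\Big\}.
$$
Then $\beta_2=\bar\beta_2=4/3$ and $\beta_3=\bar\beta_3=9/5$.

\begin{corollary}\label{cor:exponent}
Fix $\beta>1$. Let $T=\lceil d^\beta\rceil$ and $\eta=T^{-1}\log T$, and let $d\to\infty$.
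\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{assump}, $\norm{\Del_T}^2=O_p(T^{-1}d\log T)$.
\item If $\beta>\bar\beta_m$, then under Assumption~\ref{assump} also $\EE\norm{\Del_T}^2=O(T^{-1}d\log T)$.
\item If $\beta<\beta_m$, then in the flat instance $\EE\norm{\Del_T}^2\geq\exp(d^{c})$ for some $c=c(m,\beta)>0$.
\end{enumerate}
\end{corollary}

Informally, the exponent comes from the following balance. Inflating the squared norms of the slices through one entry by a factor $\Lambda$ has probability about $e^{-\Lambda/\gamma}$. The step at that entry overshoots once $\gamma\Lambda^{m-1}\gtrsim1$. The cost of instability is therefore $\gamma^{-m/(m-1)}$ in the exponent, and the gain is $\eta^2d^*T$. For $\eta\approx1/T$, the two agree at $T=d^{\beta_m}$.

\paragraph*{Scope of the results}
For $m\geq4$ we do not determine the exponent. It lies in $[\beta_m,\bar\beta_m]$, which is contained in $(m/2+1/4,\,m/2+1/2)$. Our lower bounds use the unbounded support of the noise. They come from extremely rare trajectories, which a simulation of moderate length would not be expected to show. They are consistent with the known high-probability guarantees.

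\section{Exponential Regret of oRGrad and Adaptive-oRGrad}\label{sec:regret}
Theorem 10 of \citet{li2023} asserts that $R_T\lesssim\eta^{-1}\norm{\Del_0}^2+\eta\sigma^2dT$ for $T\leq d^{100m}$. Their Theorem 11 concerns Adaptive-oRGrad, which uses the step size $2^{-k}\eta_0$ for $2^{k-1}t_0$ steps in phase $k\geq1$. In the flat instance it allows $t_0\asymp d\log^8d$ and $\eta_0\asymp(d\log^4d)^{-1}$, and it then asserts that $R_T\lesssim d\log^4d\,\log T$. The step size and signal-to-noise conditions of both theorems reduce here to $\eta d\log^2d\leq c$. Hence the following parameter choices meet all their hypotheses.

\begin{corollary}\label{cor:regret}
Consider the flat instance with $T=d^2$ and $d$ large. Then $R_T\geq e^{cd}$, with $c>0$ independent of $d$, for oRGrad with $\eta=(d\log^4d)^{-1}$ and for Adaptive-oRGrad with $t_0,\eta_0$ as above.
\end{corollary}

The claimed bounds are $O(d^2)$ in both cases. The proof for regression uses $\EE_t\norm{\calP_t\tX_t}^8\lesssim d^4$ at every iterate, including those in the exceptional event. This holds for Gaussian designs. For completion it fails at a spike, where the left side is at least $(d^*)^3$. Our counterexample does not affect the results for regression.

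\section{Logarithmic Regret with a Capped Step Size}\label{sec:cap}
The remedy is to forbid a step that overshoots its own observation, as in the normalized least mean squares filter \citep{nagumo1967}. \emph{Capped oRGrad} is the iteration \eqref{eq:alg} with $\eta$ replaced at time $t$ by
$$
\min\big\{\eta_t,\ \norm{\calP_t\tX_t}^{-2}\big\},\qquad\text{where }\eta_t=\frac2{t+t_0}.
$$
The algorithm already computes $\calP_t\tX_t$, and the cap itself has no tuning parameter.

\begin{theorem}\label{thm:cap}
Under Assumption~\ref{assump} there are constants $C_0,C$ such that the following holds. For any $T\geq d$, capped oRGrad with $t_0=\lceil C_0d\log T\rceil$ satisfies
$$
\EE\norm{\Del_t}^2\leq\Big(\frac{t_0}{t+t_0}\Big)^2\norm{\Del_0}^2+\frac{C\sigma^2d}{t+t_0}+\frac C{T^2}\qquad\text{for all }t\leq T .
$$
Consequently, $R_T\leq Cd(\norm{\Del_0}^2+\sigma^2)\log T+C/T$.
\end{theorem}

If the horizon is unknown, run epochs of lengths $d,d^2,d^4,\dots$, restarting each one from $\tT_0$. Every epoch begun by time $T\geq d$ has length at most $T^2$, and the logarithms of the lengths form a geometric sequence. This single algorithm therefore has $R_T\leq Cd\log T$ for all $T\geq d$.

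\appendix

\section{Technical Lemmas}

\subsection{Retraction and tangent projection}
Let $\tW'=\Pi\tW$ be an HOSVD truncation of $\tW$, where $\Pi=\Pi_1\cdots\Pi_m$. Put $\tR=\tW-\tW'$ and $\tR_j=(I-\Pi_j)\tW$. We write $\Pi_{<j}$ and $\Pi_{\neq j}$ for partial products. As in \citet{delathauwer2000}, $\norm{\tR_j}$ is the distance from $\tW_{(j)}$ to the matrices of rank at most $r_j$, and $\tR=\sum_j\Pi_{<j}\tR_j$ is an orthogonal sum. Also $\inp{\tW}{\tR}=\norm{\tR}^2$. Hence, for every tensor $\tS$,
\begin{equation}\label{eq:hosvd}
\norm{\tR}^2\leq\sum_j\norm{\tR_j}^2,\qquad
\norm{\tW'-\tS}^2=\norm{\tW-\tS}^2-\norm{\tR}^2+2\inp{\tR}{\tS}.
\end{equation}

\begin{lemma}\label{lem:hosvd}
\begin{enumerate}[label=(\alph*)]
\item We have $\norm{\calL_{j,i}\tW'}\leq\norm{\calL_{j,i}\tW}$ for every slice, and $\norm{\tW'}\leq\norm{\tW}$.
\item If $\tW$ lies in the space \eqref{eq:tangent}, then $\norm{\tW'}$ is at least the norm of the component of $\tW$ in $\bigotimes_jU_j$.
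\item Let $0\neq\tS\in\MM_{\br}$, $\delta=\norm{\tW-\tS}$ and $\varsigma=\sigma_{\min}(\tS)$. Then
$$\norm{\tW'-\tS}\leq\delta+C_m\delta^2/\varsigma,\qquad \norm{\calP^\circ_{\tS}\tR}\leq C_m\delta^2/\varsigma.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The operator $\Pi_{\neq j}$ is a contraction that commutes with $\calL_{j,i}$. The projector $\Pi_j$ commutes with $M=\tW_{(j)}\tW_{(j)}^\top$, so $\Pi_jM\Pi_j\preceq M$. Compare the $i$-th diagonal entries, and then sum over $i$.

(b) The norm of $\tR_j$ is at most $\norm{P_{U_j}^\perp\tW_{(j)}}$, which is the norm of the component of $\tW$ in $U_j^\perp\otimes_jV_j$. Now use $\norm{\tW'}^2=\norm{\tW}^2-\norm{\tR}^2$ and \eqref{eq:hosvd}.

(c) Let $U_j,V_j$ be the column and row spaces of $\tS_{(j)}$. We have $\norm{\tR_j}\leq\delta$, and so $\norm{(I-\Pi_j)\tS}\leq2\delta$. In the mode-$j$ matricization, $\tR_j\tS^\top=\tR_j\tR_j^\top-\tR_j(\tW-\tS)^\top$. It follows that
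\begin{equation}\label{eq:angles}
\norm{(I-\Pi_j)P_{U_j}}\leq2\delta/\varsigma,\qquad\norm{\tR_jP_{V_j}}\leq2\delta^2/\varsigma .
\end{equation}
Therefore
$$
\inp{\tR}{\tS}=\sum_j\Big(\inp{\tR_jP_{V_j}}{(I-\Pi_j)\tS}-\inp{\tR_j}{(I-\Pi_j)P_{U_j}(I-\Pi_{<j})\tS}\Big)\leq C_m\delta^3/\varsigma .
$$
With \eqref{eq:hosvd}, this proves the first bound.

For the second, we test $\tR$ against a unit tensor $\tZ$ in each summand of the tangent space. If $\tZ\in\bigotimes_kU_k$, then $\inp{\tR}{\tZ}=\inp{\tR}{(I-\Pi)\tZ}$. If $\tZ\in U_j^\perp\otimes_jV_j$, then
$$
\inp{\tR}{\tZ}=\inp{\tR_jP_{V_j}}{\tZ}+\inp{\Pi_j(I-\Pi_{\neq j})\tW}{(I-\Pi_{\neq j})\tZ}.
$$
By \eqref{eq:angles}, both expressions are at most $C_m\delta^2/\varsigma$.
\end{proof}

The next estimate is standard for tangent projectors \citep{koch2010,wei2016}. We need it for all admissible ones.

\begin{lemma}\label{lem:tangent}
If $\calP$ is admissible at $\tT$ and $\tS\neq0$, then $\norm{(I-\calP)\tS}\leq\sqrt m\,\norm{\tS-\tT}^2/\sigma_{\min}(\tS)$.
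\end{lemma}
\begin{proof}
The space $\TT^\perp$ is the orthogonal sum of the spaces $U_j^\perp\otimes_j(\bigotimes_{k\neq j}U_k\ominus V_j)$ and of the products of $U_k$'s and $U_k^\perp$'s with at least two complements. Each summand lies in some $U_j^\perp\otimes_jV_j^\perp$. So $\norm{(I-\calP)\tS}^2\leq\sum_j\norm{P_{U_j}^\perp\tS_{(j)}P_{V_j}^\perp}^2$. To finish, note that
$$
P_{U_j}^\perp\tS_{(j)}P_{V_j}^\perp=P_{U_j}^\perp(\tS-\tT)_{(j)}\,\tS_{(j)}^\dagger\,(\tS-\tT)_{(j)}P_{V_j}^\perp.\qedhere
$$
\end{proof}

Write $y_t=Y_t/\sqrt{d^*}$. Since $\calP_t\tT_t=\tT_t$, Lemma~\ref{lem:hosvd}(a) gives two inequalities that hold at any iterate:
\begin{align}
\norm{\tT_{t+1}}&\leq\norm{\tT_t-a([\tT_t]_{\omega_t}-y_t)\tE_{\omega_t}},\label{eq:dominate}\\
\norm{\tT_{t+1}}^2&\leq\norm{\tT_t}^2+\eta(Y_t^2-\hat Y_t^2)\qquad\text{if }\eta\norm{\calP_t\tX_t}^2\leq1.\label{eq:energy}
\end{align}
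The second uses the identity $-2\hat Y(\hat Y-Y)+(\hat Y-Y)^2=Y^2-\hat Y^2$, as in the classical analysis of the Widrow--Hoff rule \citep{cesa1996}.

\subsection{One step near the target}
Part (c) of the next lemma is a version of \eqref{eq:energy} for a single slice. It holds because rescaling a slice preserves the ranks. Rescaling symmetries are used in a similar way by \citet{du2018}.

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{assump} holds, that $\tT\in\MM_{\br}$, and that $\Del=\tT-\tT^*$ has norm at most $c_0$. Consider one step of \eqref{eq:alg} at the index $\omega$, and mark updated quantities with a prime. Put $x_{j,i}=d\norm{\calL_{j,i}\tT}^2$ and $\bar x=\max\{1,x_{1,\omega_1},\dots,x_{m,\omega_m}\}$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\calP\tX}^2\leq Cd\,\bar x^{m-1}$ and $|\hat Y|+|\inp{\Del}{\tX}|+|\inp{\calP\Del}{\tX}|\leq C\bar x^{m/2}$.
\item $\norm{\Del'}^2\leq\norm{\Del}^2-2\inp{\tG}{\Del}+C\norm{\tG}^2$.
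\item If $\eta\norm{\calP\tX}^2\leq1$, then $x'_{j,\omega_j}\leq x_{j,\omega_j}+\gamma(Y^2-\hat Y^2)$, and $x'_{j,i}\leq(1+4\norm{\tG}^2)x_{j,i}$ for $i\neq\omega_j$.
\item There is a constant $c_1\in(0,1]$ such that, if $\eta\norm{\calP\tX}^2\leq c_1$ for every $\omega$, then $\EE\norm{\Del'}^2\leq(1-\eta)\norm{\Del}^2+C\eta^2d\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tensor $\tT$ has ranks $\br$, and $\sigma_{\min}(\tT)\geq1/2$. Hence
\begin{equation}\label{eq:leverage}
\norm{P_{U_j}e_i}^2\leq4x_{j,i}/d .
\end{equation}
Let $p_j=P_{U_j}e_{\omega_j}$ and $v_j=P_{V_j}(\bigotimes_{k\neq j}e_{\omega_k})$. Then $\norm{v_j}\leq\prod_{k\neq j}\norm{p_k}$, and
$$
\tZ:=\calP\tE_\omega=p_1\otimes\cdots\otimes p_m+\sum_j(e_{\omega_j}-p_j)\otimes_jv_j .
$$

(a) This formula and \eqref{eq:leverage} give the first bound. They also give
$$
|[\tT]_\omega|\leq C\prod_j\norm{p_j},\qquad
|\inp{\tT^*}{\tZ}|\leq C\prod_j\norm{p_j}+\sum_j\norm{\calL_{j,\omega_j}\tT^*}\norm{v_j}.
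$$
By the incoherence of $\tT^*$, these two quantities and $|[\tT^*]_\omega|$ are at most $C(\bar x/d)^{m/2}$.

(b) Work in the mode-$j$ matricization, and put $\tW=\tT-\tG$. Since $P_{U_j}^\perp\tG P_{V_j}^\perp=0$,
$$
(I-P_{U_j}^\perp\tG\tT^\dagger)P_{U_j}\tW=\tW+P_{U_j}^\perp\tG\tT^\dagger\tG .
$$
The left side has rank at most $r_j$, so $\norm{\tR_j}\leq2\norm{\tG}^2$. Apply \eqref{eq:hosvd} with $\tS=\tT^*$.

(c) By Lemma~\ref{lem:hosvd}(a), it suffices to bound the slices of $\tT-\tG$. Since $\calL_{j,i}\tT\in\TT$,
$$
\norm{\calL_{j,i}(\tT-\tG)}^2=\norm{\calL_{j,i}\tT}^2-2\eta(\hat Y-Y)\hat Y\,\one(i=\omega_j)+\norm{\calL_{j,i}\tG}^2 .
$$
If $i=\omega_j$, use $\norm{\tG}^2\leq\eta(\hat Y-Y)^2$. Suppose that $i\neq\omega_j$. The matrix $\tZ_{(j)}P_{V_j}=e_{\omega_j}v_j^\top$ has zero $i$-th row, and the columns of $\tZ_{(j)}P_{V_j}^\perp$ lie in $U_j$. Hence $\norm{\calL_{j,i}\tG}\leq\norm{P_{U_j}e_i}\norm{\tG}$, and \eqref{eq:leverage} applies.

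(d) Lemma~\ref{lem:tangent} gives $\norm{(I-\calP)\Del}\leq\norm{\Del}/4$. Thus $\EE\inp{\tG}{\Del}=\eta\norm{\calP\Del}^2\geq\frac{15}{16}\eta\norm{\Del}^2$. Also $\EE\norm{\tG}^2\leq c_1\eta\norm{\Del}^2+\eta^2\sigma^2\dim\TT$. Insert these bounds in (b), and take $c_1$ small.
\end{proof}

\subsection{Spikes}
In this subsection the dimensions, ranks and target are arbitrary, and $a>2$. Put
$$
A=(a-1)^2,\qquad \nu^2=\norm{\tT^*}^2+\sigma^2,\qquad \kappa=\frac{(a-2)^2}{2(A+d^*-1)}<\frac12,\qquad H=\frac{C_m'a^2}{\kappa},
$$
where $C_m'$ is a sufficiently large constant depending only on $m$. The \emph{spike region} is the relatively open set
$$
\Sp=\big\{\tT\in\MM_{\br}:\ |[\tT]_\omega|>H^2\big(\norm{\tT-[\tT]_\omega\tE_\omega}+H\nu\big)\text{ for some }\omega\big\}.
$$

\begin{lemma}\label{lem:spike}
Every run started in $\Sp$ satisfies $\EE\min\{\norm{\Del_t}^2,\nu^2A^t\}\geq\nu^2\rho^t/2$ for all $t\geq0$.
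\end{lemma}
\begin{proof}
Let $\omega^*$ be the index of the initial spike, and let $\tE=\tE_{\omega^*}$. Write $\tT_t=z_t\tE+\tD_t$ with $[\tD_t]_{\omega^*}=0$. Put $v_t=\norm{\tD_t}+|y_t|$, and call step $t$ \emph{regular} if $v_t\leq|z_t|/H$.

\medskip\noindent\textit{Step 1: One regular step.}
We drop the time index. Let $\alpha=1-a$ if the observed index $\omega$ equals $\omega^*$, and let $\alpha=1$ otherwise. By Lemma~\ref{lem:tangent}, the tensor $(I-\calP)\tD=-z(I-\calP)\tE$ has norm at most $\sqrt m\norm{\tD}^2/|z|$. We have
$$
\tT-\tG-\alpha z\tE=ay\calP\tE_\omega+
\begin{cases}\tD+az(I-\calP)\tE,&\omega=\omega^*,\\ \calP(\tD-a[\tD]_\omega\tE_\omega)+(I-\calP)\tD,&\omega\neq\omega^*.\end{cases}
$$
In both cases the norm is at most
$$
\big(\norm{\tD}^2+(A-1)[\tD]_\omega^2\big)^{1/2}+a|y|+\sqrt m\,a\,v/H\leq2av .
$$
Apply Lemma~\ref{lem:hosvd}(c) with $\tS=\alpha z\tE$. By the choice of $H$, the distance $g=\norm{\tT'-\alpha z\tE}$ satisfies
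\begin{equation}\label{eq:g}
g\leq\norm{\tD}+\frac{(A-1)[\tD]_\omega^2}{2\norm{\tD}}+a|y|+\frac\kappa8v\qquad\text{and}\qquad g\leq3av,
\end{equation}
where $0/0=0$. Moreover, $\norm{\tD'}\leq g$ and
\begin{equation}\label{eq:z}
|z'|\geq|\alpha z|(1-3av/|z|)\geq|\alpha z|(1-\kappa/8).
\end{equation}

\medskip\noindent\textit{Step 2: Change of measure.}
Under $\QQ$, draw $\omega^*$ with probability $A/(A+d^*-1)$, and draw each other index with probability $1/(A+d^*-1)$. The noise is unchanged. Let $n_t$ count the visits to $\omega^*$ before time $t$. On the first $t$ observations, $d\PP/d\QQ=\rho^tA^{-n_t}$. Note that $\EE^\QQ|y|\leq\nu$, and that
$$
\EE^\QQ|\alpha|^{-1}+\frac{A-1}{2(A+d^*-1)}=\frac{\sqrt A+d^*-1+(A-1)/2}{A+d^*-1}=1-\kappa .
$$
Put $\varepsilon_t=(\norm{\tD_t}+H\nu)/|z_t|$. Using \eqref{eq:g}, \eqref{eq:z} and $2a\leq\kappa H/8$, we obtain
$$
\EE_t^\QQ\big[\varepsilon_{t+1}\one(\text{step $t$ is regular})\big]\leq\frac{1-\kappa+\kappa/8}{1-\kappa/8}\,\varepsilon_t\leq(1-\kappa/2)\varepsilon_t .
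$$

\medskip\noindent\textit{Step 3: The spike persists under $\QQ$.}
Let $\tau$ be the first irregular step. Since $\varepsilon_0<H^{-2}$ and $\EE_t^\QQ v_t/|z_t|\leq\varepsilon_t$,
$$
\EE^\QQ\sum_{t\leq\tau}\frac{v_t}{|z_t|}\leq\frac2{\kappa H^2}\leq\frac1{2H}.
$$
So the sum is at most $1/H$ with $\QQ$-probability at least $1/2$. On that event $\tau=\infty$, and \eqref{eq:z} gives $|z_t|\geq A^{n_t/2}|z_0|(1-3a/H)\geq2\nu A^{n_t/2}$. Hence $\norm{\Del_t}^2\geq\nu^2A^{n_t}$ there. Multiplying by $d\PP/d\QQ$ and integrating proves the lemma.
\end{proof}

\begin{lemma}\label{lem:reach}
For every $B>0$ there are $n$ and $p>0$ such that every run with $\norm{\tT_0}\leq B$ visits $\Sp$ by time $n$ with probability at least $p$.
\end{lemma}
\begin{proof}
Call $\tT\in\MM_{\br}$ \emph{good} if the conclusion holds, for some $n$ and $p$, for all runs started in some neighborhood of $\tT$. The good points form an open set containing $\Sp$. Let $\BB$ be its complement in $\MM_{\br}$. By compactness, it suffices to show that $\BB$ is empty.

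\medskip\noindent\textit{Step 1: Bad points have bad successors.}
An \emph{outcome} of $(\tT,\omega,s)$ is any HOSVD truncation of $\tT+s\calP\tE_\omega$, with any admissible $\calP$. The set of outcomes is locally bounded and has closed graph in $(\tT,s)$. Suppose that all outcomes of $(\tT,\omega,s)$ are good. Then one pair $(n,p)$ works on a neighborhood of this compact set. That neighborhood contains all outcomes of $(\tilde\tT,\omega,\tilde s)$ whenever $(\tilde\tT,\tilde s)$ is near $(\tT,s)$.

A step from $\tilde\tT$ at the index $\omega$ uses the Gaussian coefficient $\tilde s=a(y-[\tilde\tT]_\omega)$. So it lands in that neighborhood with probability bounded below, and $\tT$ is good. We conclude that if $\tT\in\BB$, then $(\tT,\omega,s)$ has an outcome in $\BB$ for every $\omega$ and $s$.

\medskip\noindent\textit{Step 2: Nonzero points are good.}
Suppose that $\BB$ has a nonzero point. Among the rank vectors of points of $\BB$, choose one with the largest sum. Let $\KK$ be the smooth manifold of tensors with exactly those ranks. Ranks are lower semicontinuous, so any point of $\BB$ sufficiently close to a given point of $\KK$ belongs to $\KK$.

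Let $\tT\in\BB\cap\KK$, fix $\omega$, and let $\tT(s)\in\BB$ be an outcome of $(\tT,\omega,s)$. Lemma~\ref{lem:hosvd}(c) gives $\norm{\tT(s)-\tT}=O(|s|)$ and $\calP_{\tT}^\circ(\tT(s)-\tT)=s\calP_{\tT}^\circ\tE_\omega+O(s^2)$. For small $s$ we have $\tT(s)\in\KK$, so the normal component of $\tT(s)-\tT$ is $O(s^2)$. Thus
\begin{equation}\label{eq:curve}
\tT(s)=\tT+s\calP^\circ_{\tT}\tE_\omega+O(s^2).
\end{equation}

We now use a nearest point argument in the style of \citet{bony1969}. Let $\tS\in\KK$ be close to a given point of $\BB\cap\KK$, and let $\tT$ be a point of $\BB$ nearest to $\tS$. Then $\tT\in\KK$. Applying \eqref{eq:curve} with both signs of $s$ and all $\omega$ gives $\calP^\circ_{\tT}(\tS-\tT)=0$. Lemma~\ref{lem:tangent}, used with the ranks of $\KK$, yields $\norm{\tS-\tT}\leq\sqrt m\norm{\tS-\tT}^2/\sigma_{\min}(\tS)$. This forces $\tS=\tT$. Hence $\BB\cap\KK$ is both open and closed in $\KK$.

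Take $\tT\in\BB\cap\KK$ and an index with $[\tT]_\omega\neq0$. Multiply each of the $m$ slices through $\omega$ by $b$, and let $b$ increase from $1$. This is a path in $\KK$, so it stays in $\BB$. Along it the entry at $\omega$ grows like $b^m$, and the other entries are $O(b^{m-1})$. The path therefore enters $\Sp$, which is a contradiction.

\medskip\noindent\textit{Step 3: Zero is good.}
Let $\norm{\tT}\leq1/(2\sqrt{d^*})$. For any choice of the spaces $U_j$, some index satisfies $\prod_j\norm{P_{U_j}e_{\omega_j}}\geq1/\sqrt{d^*}$. For this index and $s\in[1,2]$, Lemma~\ref{lem:hosvd}(a,b) shows that the next iterate has norm in $[1/(2\sqrt{d^*}),3]$. Such tensors form a compact set of good points, and such a step has probability bounded below. Hence $0$ is good.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\noindent\textit{Step 1: Upper bounds.}
For fixed $\tT$ and uniform $\omega$, we have $\EE\norm{\tT-a[\tT]_\omega\tE_\omega}^2=\rho\norm{\tT}^2$. By \eqref{eq:dominate} and Minkowski's inequality,
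$$
(\EE\norm{\tT_{t+1}}^2)^{1/2}\leq\sqrt\rho\,(\EE\norm{\tT_t}^2)^{1/2}+a(\EE y_t^2)^{1/2}.
$$
This proves the upper bounds on $\EE\norm{\Del_t}^2$ in both parts. If $a<2$, then $|1-a|<1$, and \eqref{eq:dominate} gives $\norm{\tT_{t+1}}^2\leq\norm{\tT_t}^2-c\hat Y_t^2+CY_t^2$ for some $c,C>0$. Summing over $t$ and applying the strong law to $Y_t^2$ completes (i).

\medskip\noindent\textit{Step 2: Lower bound in expectation.}
Let $a>2$. Apply Lemma~\ref{lem:reach}, and then Lemma~\ref{lem:spike} at the first visit to $\Sp$. For every run with $\norm{\tT_0}\leq B$ and every $t\geq n$,
\begin{equation}\label{eq:uniform}
\EE\min\{\norm{\Del_t}^2,\nu^2A^t\}\geq p\nu^2\rho^{t-n}/2 .
\end{equation}

\medskip\noindent\textit{Step 3: Almost sure divergence.}
Fix $G>0$. By \eqref{eq:uniform}, there are $k$ and $M\geq d^*G$ such that $\EE_t\min\{\norm{\Del_{t+k}}^2,M\}\geq d^*G$ whenever $\norm{\Del_t}^2\leq d^*G$. Put $f_t=\min\{\inp{\tX_t}{\Del_t}^2,M\}$. The largest entry of $\Del_t$ is observed with probability $1/d^*$, so $\EE_tf_t\geq\min\{\norm{\Del_t}^2,M\}/d^*$. Whatever the value of $\Del_t$, we therefore have $\EE_t(f_t+f_{t+k})\geq G$.

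Along each residue class modulo $k+1$, the variables $f_t+f_{t+k}-\EE_t(f_t+f_{t+k})$ are bounded martingale differences. Their averages tend to zero almost surely. Hence $\liminf_TT^{-1}\sum_{t<T}f_t\geq G/2$ almost surely. Letting $G\to\infty$ along the integers completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Constants depend only on $m$. The hypotheses allow us to take $a$ large, and then $d$ is large because $a\leq d^{m-1}$. We steer the iterate into $\Sp$ by observing the index $(1,\dots,1)$ repeatedly.

\medskip\noindent\textit{Step 1: A two-dimensional recursion.}
Let $w$ be the unit vector in the direction $\one-e_1$. Consider $\tT=\lambda u^{\otimes m}$, where $u=pe_1+qw$, $p=\sin\phi$ and $q=\cos\phi$. Initially $\lambda=1$ and $\phi=\arcsin d^{-1/2}$. Put $u^\perp=qe_1-pw$ and
\begin{equation}\label{eq:zeta}
\zeta=-ap^m+\frac{aY}{\lambda\sqrt{d^*}},\qquad h=\frac{\zeta p^{m-1}q}{1+\zeta p^m}.
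\end{equation}
Provided that $1+\zeta p^m\neq0$,
$$
\tT-\tG=\lambda(1+\zeta p^m)\Big(u^{\otimes m}+h\sum_ju^\perp\otimes_ju^{\otimes(m-1)}\Big).
$$
In the basis $(u,u^\perp)$, the Gram matrix of each matricization is proportional to
$$
\begin{pmatrix}1+(m-1)h^2&h\\h&h^2\end{pmatrix}.
$$
Its leading eigenvalue is simple, and the corresponding eigenvector makes the angle
$$
\vartheta(h)=\frac12\arctan\frac{2h}{1+(m-2)h^2}
$$
with $u$. So the next iterate has the same form. By Lemma~\ref{lem:hosvd}(a,b), its parameters satisfy
\begin{equation}\label{eq:2d}
\phi'=\phi+\vartheta(h),\qquad 1\leq\frac{|\lambda'|}{|\lambda|\,|1+\zeta p^m|}\leq\sqrt{1+mh^2}.
\end{equation}

\medskip\noindent\textit{Step 2: An orbit that needs no forcing.}
If $Y=0$, then $\phi'=F(\phi)$ for an odd function $F$ that does not involve $\lambda$. Fix $b_0\in(0,1)$ such that $1/2\leq\vartheta(h)/h\leq1$ for $0<|h|\leq2b_0$. Define
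$$
\phi_-=(16/a)^{1/(2m-2)},\qquad\phi_+=(b_0/a)^{1/(2m-1)} .
$$
For large $a$ we have $\phi_-<\phi_+$. Uniformly on $[\phi_-,\phi_+]$, as $a\to\infty$, we also have $1+\zeta p^m=1-o(1)$ and $h=-(1+o(1))a\phi^{2m-1}$. Hence $F$ is continuous on this interval, and
$$
4\phi\leq\tfrac14a\phi^{2m-1}\leq-F(\phi)\leq2a\phi^{2m-1}.
$$
By the intermediate value theorem, every $\xi\in(32\phi_-,b_0/4]$ has a preimage under $-F$ in $[\phi_-,\phi_+]$. That preimage is at most $\xi/4$. Take successive preimages, starting from $b_0/4$. We find $\psi\in[\phi_-,32\phi_-]$ whose orbit reaches $\pm b_0/4$ in $O(\log d)$ steps. During these steps, $|1+\zeta p^m|\geq1/2$.

By symmetry, assume that the orbit reaches $b_0/4$. Put $\chi=\pi/2-\phi$. If $|\chi|\leq\pi/2-b_0/4$ and $a$ is large, then $ap^{2m}\geq4$. Therefore $|1+\zeta p^m|\geq3$ and
$$
h=\frac{ap^{2m}}{ap^{2m}-1}\tan\chi .
$$
On this range $h$ is bounded, so $\vartheta(h)/\chi\geq c$ for some $c\in(0,1/2]$. By concavity, $|\vartheta(h)|\leq\frac12\arctan(3\tan|\chi|)\leq\frac32|\chi|$. Thus $|\chi'|\leq(1-c)|\chi|$, while $|\lambda|$ at least triples. Since $H\leq d^C$, the iterate lies in $\Sp$ once $|\chi|\leq d^{-C'}$ and $|\lambda|\geq d^{C'}$, for a suitable constant $C'$. This takes $O(\log d)$ further steps.

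The orbit tolerates small errors. Within distance $d^{-C}$ of it in the variables $(\phi,\zeta)$, the two lower bounds on $|1+\zeta p^m|$ still hold with $1/4$ and $2$ in place of $1/2$ and $3$. There, the derivatives of $\phi'$ are at most $d^C$. If $|\lambda|\geq1/2$ initially, then $|\lambda|\geq d^{-C}$ throughout. Suppose that the initial angle is within $\delta$ of $\psi$, and that $|Y|\leq\delta$ at each step. By \eqref{eq:zeta} and induction, the error in the angle after $k$ steps is at most $d^{Ck}\delta$. Take $\delta=\exp(-C''\log^2d)$ with $C''$ large. Then the perturbed orbit also enters $\Sp$ within $O(\log d)$ steps. Since $Y\sim N(1,1)$, the required indices and responses occur with probability at least
\begin{equation}\label{eq:cost1}
(c\delta/d^*)^{C\log d}\geq\exp(-C\log^3d).
\end{equation}

\medskip\noindent\textit{Step 3: Driving the angle to $\psi$.}
Since $\gamma\leq1$, the initial angle $\alpha_0=\arcsin d^{-1/2}$ is less than $\phi_-$. Define $\alpha_{k+1}=\min\{\alpha_k+a\alpha_k^{2m-1},\psi\}$, and let $n_1$ be the first index with $\alpha_{n_1}=\psi$. Doubling an angle $\alpha$ takes at most $1+1/(a\alpha^{2m-2})$ steps, and $a\alpha_0^{2m-2}\geq\gamma$. Hence $n_1\leq C/\gamma$. Since $a\psi^{2m-2}\leq C$, we also have
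\begin{equation}\label{eq:action}
\sum_{k<n_1}a\alpha_k^{2m}\leq\sum_{k<n_1}\alpha_k(\alpha_{k+1}-\alpha_k)+a\psi^{2m}\leq C\psi^2 .
\end{equation}

Suppose that $|\phi-\alpha_k|\leq\delta$ and $|\lambda|\in[1/2,2]$. We want $|\phi'-\alpha_{k+1}|\leq\delta$. The required rotations $\theta$ fill an interval of length $2\delta$. They satisfy $|\theta|\leq2a\alpha_k^{2m-1}\leq C\psi$, which is small for large $a$. Invert $\vartheta$ near zero, and then solve \eqref{eq:zeta}:
$$
h=\vartheta^{-1}(\theta),\qquad\zeta=\frac h{p^{m-1}(q-hp)},\qquad Y=\lambda\sqrt{d^*}\,(p^m+\zeta/a).
$$
Here $|\zeta|\leq Ca\alpha_k^m$ and $d\zeta/d\theta\geq c$. So the suitable responses fill an interval of length at least $c\delta/d^*$, on which $Y^2\leq Cd^*\alpha_k^{2m}$. The step succeeds with probability at least $c\delta(d^*)^{-2}\exp(-Cd^*\alpha_k^{2m})$.

On a successful step, \eqref{eq:2d} gives $|\lambda'/\lambda|=1+O(a\alpha_k^{2m})$. By \eqref{eq:action}, $|\lambda|$ stays in $[1/2,2]$. The same inequality gives $\sum_kd^*\alpha_k^{2m}\leq C\psi^2/\eta\leq C\gamma^{-m/(m-1)}$. All $n_1$ steps therefore succeed with probability at least
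\begin{equation}\label{eq:cost2}
\exp\big(-C\gamma^{-1}\log^2d-C\gamma^{-m/(m-1)}\big).
\end{equation}

\medskip\noindent\textit{Step 4: Conclusion.}
By \eqref{eq:cost1} and \eqref{eq:cost2}, the run enters $\Sp$ by time $t/2$ with probability at least $\exp(-C\gamma^{-m/(m-1)}\log^3d)$. Apply Lemma~\ref{lem:spike} at the time of entry, with $\nu^2=2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $c_*$ for the constant in \eqref{eq:Lambda}. It is chosen last, and no other constant depends on it. Put $L=\Lambda/\gamma$. Since $|\inp{\tX}{\tT^*}|\leq C$, there is a constant $\theta\in(0,1)$ with
\begin{equation}\label{eq:mgf}
\EE\big[e^{\theta(1+Y^2)}\,\big|\,\omega\big]\leq2\quad\text{for every }\omega .
\end{equation}
Let $\sum^{j,i}_{u<t}$ denote a sum over the times $u<t$ at which $\omega_u$ lies in the slice $(j,i)$. Define the weight $w_{j,i}(t)=\sum^{j,i}_{u<t}(1+Y_u^2)$. Call a slice \emph{heavy} at time $t$ if $w_{j,i}(t)>BT/d$, where $B=6/\theta$. A heavy slice has $\gamma w_{j,i}(t)>BK\geq1$. Let $W_t$ be the total weight of the heavy slices at time $t$. It is nondecreasing in $t$.

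\medskip\noindent\textit{Step 1: Heavy slices have little total weight.}
Fix $k$ slices in one mode, and let $w$ be their total weight at time $T$. By \eqref{eq:mgf}, $\EE e^{\theta w}\leq(1+k/d)^T\leq e^{kT/d}$. Since $T/d=K/\gamma\geq\log d$,
$$
\PP\big(w\geq\max\{L/m,kBT/d\}\big)\leq\exp\Big(\frac{kT}d-\frac{3kT}d-\frac{\theta L}{2m}\Big)\leq d^{-2k}e^{-\theta L/(2m)} .
$$
A union bound over the modes and the nonempty sets of slices gives $\PP(W_T>L)\leq me^{-\theta L/(2m)}$.

\medskip\noindent\textit{Step 2: Slice norms.}
Put $I_t=\sum_{u<t}\norm{\tG_u}^2$. Let $\tau$ be the first time at which $\norm{\Del_t}>c_0$, or $I_t>1$, or $W_t>L$. We claim that, for $t\leq\tau$,
\begin{equation}\label{eq:slices}
x_{j,i}(t)+\gamma\sum\nolimits^{j,i}_{u<t}\hat Y_u^2\leq e^{4I_t}\big(x_{j,i}(0)+\gamma w_{j,i}(t)\big).
\end{equation}
This is clear for $t=0$, and $x_{j,i}(0)\leq C$. Suppose that it holds at a time $t<\tau$. Then $x_{j,i}(t)\leq C\Lambda$ for all slices, and $x_{j,i}(t)\leq CK$ for slices that are not heavy. By Lemma~\ref{lem:step}(a), for every index,
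\begin{equation}\label{eq:safe}
\eta\norm{\calP_t\tX}^2\leq C\gamma\Lambda^{m-1}\leq Cc_*/K\leq c_1 .
\end{equation}
Lemma~\ref{lem:step}(c) now gives \eqref{eq:slices} at time $t+1$, which proves the claim. By \eqref{eq:leverage}, the iterates before time $\tau$ are $C\Lambda$-incoherent.

Suppose that $W_T\leq L$, and let $t\leq\min\{\tau,T\}$. Then $\eta\sum_{u<t}Y_u^2\leq\eta(BT+L)\leq CK$. Summing \eqref{eq:energy} gives $\eta\sum_{u<t}\hat Y_u^2\leq CK$. By \eqref{eq:safe},
\begin{equation}\label{eq:I}
I_t\leq\frac{Cc_*}K\,\eta\sum_{u<t}(\hat Y_u-Y_u)^2\leq Cc_*<1 .
\end{equation}

\medskip\noindent\textit{Step 3: Distance to the target.}
Call step $u$ \emph{heavy} if $\omega_u$ lies in a slice that is heavy at time $u$, and \emph{light} otherwise. Again suppose that $W_T\leq L$ and $t\leq\min\{\tau,T\}$. Sum \eqref{eq:slices} over the slices that are heavy at time $t$. This shows that $1+Y_u^2+\hat Y_u^2$ has sum at most $CL$ over the heavy steps $u<t$. By Lemma~\ref{lem:step}(a),
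\begin{equation}\label{eq:heavy}
\sum_{u<t,\ u\text{ heavy}}|\inp{\tG_u}{\Del_u}|\leq C\eta L\Lambda^{m/2}=C\Lambda^{(m+2)/2}/d\leq Cc_* .
\end{equation}

For the light steps, put $\xi_u=\inp{\tG_u}{\Del_u}\one(u\text{ is light},\,u<\tau)$. Let $\Del_u^{\rm h}$ be the restriction of $\Del_u$ to the union of the slices that are heavy at time $u$. For $u<\tau$, \eqref{eq:slices} and the incoherence of $\tT^*$ give $\norm{\Del_u^{\rm h}}^2\leq C\gamma W_u/d\leq C\Lambda/d$. Therefore
$$
\EE_u\xi_u=\eta\inp{\Del_u-\Del_u^{\rm h}}{\calP_u\Del_u}\geq-\frac\eta4\norm{\Del_u^{\rm h}}^2\geq-C\eta\Lambda/d .
$$
Every partial sum of these conditional means, up to time $T$, is at least $-CK\Lambda/d\geq-Cc_*$.

Lemma~\ref{lem:step}(a) also gives $|\xi_u|\leq C\eta K^m(1+|\epsilon_u|)$. By the maximal inequality for martingales with conditionally sub-Gaussian increments,
\begin{equation}\label{eq:light}
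\PP\Big(\max_{t\leq T}\Big|\sum_{u<t}(\xi_u-\EE_u\xi_u)\Big|>\frac{c_0^2}8\Big)\leq2\exp\Big(-\frac{c}{\eta K^{2m+1}}\Big)\leq2e^{-cL}.
\end{equation}
The last inequality uses $K^{2m+1}\Lambda\leq d$.

Suppose that $W_T\leq L$ and that the event in \eqref{eq:light} does not occur. Sum Lemma~\ref{lem:step}(b), and use \eqref{eq:I} and \eqref{eq:heavy}. For $t\leq\min\{\tau,T\}$ we get $\norm{\Del_t}^2\leq c_0^2/4+c_0^2/4+Cc_*<c_0^2$. None of the three stopping conditions holds at time $\min\{\tau,T\}$, so $\tau>T$. The event $\calA=\{\tau>T\}$ therefore satisfies $\PP(\calA^c)\leq Ce^{-cL}$.

\medskip\noindent\textit{Step 4: Expectations.}
By \eqref{eq:safe}, Lemma~\ref{lem:step}(d) applies before time $\tau$. So $e_t=\EE[\norm{\Del_t}^2\one(\tau>t)]$ satisfies $e_{t+1}\leq(1-\eta)e_t+C\eta^2d\sigma^2$. This proves the bound on $\calA$.

On $\calA^c$, \eqref{eq:energy} gives $\norm{\tT_\tau}^2\leq\norm{\tT_0}^2+\eta\sum_{u<T}Y_u^2$. The right side has $L^2$ norm at most $CK$. At any iterate, \eqref{eq:dominate} gives
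$$
\EE_t\norm{\tT_{t+1}}^2\leq\norm{\tT_t}^2-2\eta\inp{\tT_t}{\Del_t}+\eta^2d^*(\norm{\Del_t}^2+\sigma^2).
$$
So one step multiplies $1+\norm{\tT_t}^2$ by at most $1+C\eta+C\eta^2d^*$ in conditional expectation. Apply this from time $\tau$ onward, and then use the Cauchy--Schwarz inequality:
$$
\EE\big[\norm{\Del_T}^2\one_{\calA^c}\big]\leq CK\exp(CK+C\eta^2d^*T)\,\PP(\calA^c)^{1/2}.
$$
Since $K\leq\gamma L\leq c_*L$, the factor $Ke^{CK}$ is absorbed into $e^{-cL}$ when $c_*$ is small.\qed

\subsection{Proofs of Corollaries~\ref{cor:exponent} and~\ref{cor:regret}}
In Corollary~\ref{cor:exponent}, we have $K=\log T$, $\gamma=d^{1-\beta+o(1)}$ and $\eta^2d^*T=d^{m-\beta+o(1)}$. Theorem~\ref{thm:upper} applies for large $d$ with $\Lambda=d^b$, for any fixed
$$
0<b<\min\Big\{\frac{\beta-1}{m-1},\ \frac2{m+2}\Big\}.
$$
Since $(1-\eta)^T\leq1/T$, Markov's inequality on $\calA$ gives (i). The contribution of $\calA^c$ to the mean is exponentially small if $m-\beta<\beta-1+b$. Such a $b$ exists when $\beta>\bar\beta_m$, which proves (ii).

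For $a\geq3$ we have $\log\rho\geq c\min\{1,\eta^2d^*\}$. When $\beta<\beta_m$, Theorem~\ref{thm:lower} therefore gives
$$
\log\EE\norm{\Del_T}^2\geq c\,d^{\min\{\beta,m-\beta\}}-d^{(\beta-1)m/(m-1)+o(1)} .
$$
The exponent $(\beta-1)m/(m-1)$ is less than $\beta$ because $\beta<m$. It is less than $m-\beta$ because $\beta<\beta_m$. This proves (iii).

In Corollary~\ref{cor:regret}, both algorithms use a constant step size of order $(d\log^4d)^{-1}$ during the first $t_0\asymp d\log^8d$ steps. Then $t_0\log\rho\geq cd$, while $\gamma^{-m/(m-1)}\log^3d$ is polylogarithmic. Theorem~\ref{thm:lower} gives $R_T\geq\frac12\EE\norm{\Del_{t_0}}^2\geq e^{c'd}$.\qed

\subsection{Proof of Theorem~\ref{thm:cap}}
Put $\gamma_t=\eta_td$ and $K_t=1+\sum_{u<t}\eta_u\leq2+2\log(1+t/t_0)$. Note that $\gamma_0\leq2/(C_0\log T)$. We choose $C_0$ last. For each fixed $q$,
\begin{equation}\label{eq:sums}
\sup_t\eta_tK_t^q\leq C_q\eta_0,\qquad\sum_t\eta_t^2K_t^q\leq C_q\eta_0 .
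\end{equation}

\medskip\noindent\textit{Step 1: The cap is rarely used.}
Define
$$
\tilde w_{j,i}(t)=\sum\nolimits^{j,i}_{u<t}\gamma_u(1+Y_u^2),\qquad J=\sum_{u<T}\eta_u\gamma_uK_u^{2m-1}(1+Y_u^2).
$$
By \eqref{eq:mgf} and Jensen's inequality, $\EE[e^{b\theta(1+Y^2)}\mid\omega]\leq1+b$ for $b\in[0,1]$. Hence $\EE e^{\theta\tilde w_{j,i}(t)/\gamma_0}\leq e^{K_t/\gamma_0}$. By \eqref{eq:sums}, the coefficients in $J$ sum to at most $C\gamma_0$, so $\EE e^{\theta J/(C\gamma_0)}\leq e$. For any fixed $c_2>0$, it follows that
$$
\PP\big(\tilde w_{j,i}(t)>2K_t/\theta\big)\leq e^{-1/\gamma_0},\qquad\PP(J>c_2)\leq Ce^{-c/\gamma_0}.
$$

Let $I_t=\sum_{u<t}\norm{\tG_u}^2$. Let $\tau$ be the first time at which $\norm{\Del_t}>c_0$, or $I_t>1$, or some $\tilde w_{j,i}(t)$ exceeds $2K_t/\theta$. The induction used for \eqref{eq:slices} shows that $x_{j,i}(t)\leq CK_t$ for $t<\tau$. It also shows that $\eta_t\norm{\calP_t\tX}^2\leq C\gamma_0\leq c_1$ for every index. So the cap is inactive before $\tau$.

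By Lemma~\ref{lem:step}(a), $I_t\leq CJ$ for $t\leq\min\{\tau,T\}$. The variables $\inp{\tG_u}{\Del_u}\one(u<\tau)$ have nonnegative conditional means, and their absolute values are at most $C\eta_uK_u^m(1+|\epsilon_u|)$. By \eqref{eq:sums} and the maximal inequality, all their partial sums exceed $-c_0^2/8$, except with probability $e^{-c/\eta_0}$. Take $c_2$ small, and sum Lemma~\ref{lem:step}(b) as in the proof of Theorem~\ref{thm:upper}. For large $C_0$ we obtain
$$
\PP(\tau\leq T)\leq CdTe^{-c/\gamma_0}\leq CT^{-6}.
$$

\medskip\noindent\textit{Step 2: Expectations.}
By Lemma~\ref{lem:step}(d), $e_t=\EE[\norm{\Del_t}^2\one(\tau>t)]$ satisfies $e_{t+1}\leq(1-\eta_t)e_t+C\eta_t^2d\sigma^2$. Since $1-2/n\leq n^2/(n+1)^2$,
$$
(t+1+t_0)^2e_{t+1}\leq(t+t_0)^2e_t+Cd\sigma^2 .
$$
This gives the first two terms of the bound.

Because of the cap, \eqref{eq:energy} applies at every step of every trajectory. Thus $\norm{\tT_t}^2\leq\norm{\tT_0}^2+\sum_{u<T}\eta_uY_u^2$ for all $t\leq T$. By the Cauchy--Schwarz inequality,
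$$
\EE\big[\norm{\Del_t}^2\one(\tau\leq t)\big]\leq CK_T\,\PP(\tau\leq T)^{1/2}\leq CT^{-2}.
$$
Summing over $t<T$ gives the regret bound.\qed

\end{document}
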